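# How Many Qubits Is a Data Re-uploading Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data re-uploading circuits can be rewritten as linear quantum models, which encode their input only once, at the expense of additional qubits. This expense has so far been measured against the number of elementary encoding gates. Yet what distinguishes the two kinds of model is the number of encoding *layers*. In this work, we determine the cost of each layer. Consider $n$-qubit circuits that upload their data once and re-upload it $r$ times, through arbitrary unitaries. We prove that the worst-case size of a linear model with bounded observables and small constant error is $\Theta(n\,2^{(2-1/r)n})$ qubits for $1\le r\le n$, and $\Theta(r\,4^n\log(2r/n))$ qubits for $r\ge n$. The constants are independent of $n$ and $r$. With classical features, the cost for $r\le n$ is $\Theta(r\,2^{(2-1/(2r))n})$ bits. The lower bounds hold for all feature maps and follow from a moment inequality for quantum kernels. They also show that the known mapping of $D$ encoding gates into $O(D\log D)$ qubits is optimal, including its logarithm.

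## I. Introduction

Quantum machine learning models based on parametrized circuits can be sorted by how often they see their input. An *explicit* model encodes a data point once, into a feature state, and then measures a trainable observable [1]. A *data re-uploading* model alternates encoding layers with trainable ones [2]. Jerbi et al. [3] showed that the second family reduces to the first. A re-uploading circuit with $D$ encoding rotations equals an explicit model with $O(D\log D)$ additional qubits and an observable of almost the same norm, and $\Omega(D)$ qubits can be necessary. They also observed that the feature state acts as a program. It escapes the no-programming theorem because it has to reproduce only expectation values.

Counting gates, however, does not isolate the effect of re-uploading. An explicit model may use an arbitrarily complicated encoding on $n$ qubits, and it still needs just $n$ qubits. Suppose that we grant it one more such layer, or two, or $r$. How many qubits does it take to return to a single encoding?

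Previous works leave a wide window. Random access codes and pointer chasing give lower bounds of order $2^n$ [4,5], as Gilboa et al. showed for distributed quantum learning models [6]. Storing the encoding unitaries gives upper bounds of order $4^n$. That scale also governs optimal programmable processors [7] and their recent quasiprobabilistic versions [8]. For a single unitary acting on a known state, classical shadows need only $O(2^{3n/2})$ queries at constant error [9]. For a general fixed $r$, we know of no bounds better than $\Omega(2^n)$ and $O(4^n)$.

The closest analogues of our answer concern Boolean inputs. The exponents $1-1/r$ and $1-1/(2r)$ arise when $r$ adaptive quantum queries are replaced by parallel or classical ones [10,11], and in the hidden hypermatching problem [12]. In our setting each layer holds $4^n$ parameters, and the feature map may process them in any way.

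In this work, we close the window up to constant factors, for every $r$:

| Re-uploads | Qubits, quantum features | Bits, classical features |
|---|---|---|
| $1$ | $n\,2^{n}$ | $2^{3n/2}$ |
| $2$ | $n\,2^{3n/2}$ | $2^{7n/4}$ |
| $3$ | $n\,2^{5n/3}$ | $2^{11n/6}$ |
| $r\le n$ | $n\,2^{(2-1/r)n}$ | $r\,2^{(2-1/(2r))n}$ |

Every re-upload raises the exponent. Beyond $r=n$, the quantum cost is of order $r\,4^n\log(2r/n)$.

## II. Linear realizations of layered circuits

In this section, we define the cost of linearizing a re-uploading model and present two mappings. The first stores a bit string and the second a quantum state. Both are analyzed in Appendix A.

### A. Models and their cost

Let $N=2^n$. A model with $r$ re-uploads computes
$$
f_\theta(U)=\langle\phi|O|\phi\rangle,\qquad |\phi\rangle=U_rV_r\cdots U_1V_1U_0|0\rangle . \tag{1}
$$
Here $U=(U_0,\dots,U_r)$ lists the $n$-qubit encoding unitaries. The parameters $\theta=(V_1,\dots,V_r,O)$ list the trainable unitaries and an observable with $\|O\|\le1$. This is the model of Ref. [3] with $L=r+1$ layers. We let $U$ and $\theta$ range over all possible values, so every particular encoding and ansatz is a restriction of Eq. (1).

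A *linearization* on $m$ qubits with error $\varepsilon$ consists of $m$-qubit states $\rho(U)$ and observables $O'_\theta$ such that
$$
\|O'_\theta\|\le1,\qquad \big|\mathrm{Tr}[\rho(U)O'_\theta]-f_\theta(U)\big|\le\varepsilon\quad\text{for all }U,\theta .
$$
It is *classical* if all $\rho(U)$ are diagonal. We write $m_{\rm q}(n,r)$ and $m_{\rm c}(n,r)$ for the smallest $m$ in the general and the classical case. These are one-way communication costs from the holder of the data to the holder of the parameters.

Some constraint on $O'_\theta$ is essential. Without one, $(2r+1)n$ qubits suffice, although evaluating the model then takes exponentially many shots. Dimension counting alone therefore cannot yield our bounds.

### B. Approximate mapping with bit strings

The bit-string mapping of Ref. [3] records every encoding angle accurately. Far less information is needed. One can replace each $U_\ell$ by a copy buried in Gaussian noise, and such a copy can be specified with few bits.

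**Proposition 1.** *For $1\le r\le n$ and $0<\varepsilon<1$, there is a classical linearization with error $\varepsilon$ on $O(rN^{2-1/(2r)}/\varepsilon^2)$ bits.*

### C. Exact mapping with Choi states

Our main construction stores copies of the Choi state of each encoding layer. Its observable is a quantum U-statistic [13], an average over all ways of picking one copy per layer.

**Theorem 1.** *For all $n,r\ge1$ and $0<\varepsilon<1$, there is an explicit model whose expectation value is exactly $f_\theta(U)$ and whose single-shot variance is at most $\varepsilon^2$. It acts on $O(M(n,r)/\varepsilon^2)$ qubits, where*
$$
M(n,r)=\begin{cases} n\,N^{2-1/r}, & r\le n,\\ r\,N^2\log_2(2r/n), & r> n.\end{cases}
$$
*For $r\le n$, its feature state is prepared with $O(rN^{2-1/r}/\varepsilon^2)$ parallel calls to the $U_\ell$. Clipping its eigenvalues to $[-1,1]$ gives a linearization with error $\varepsilon$.*

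The exponent has a simple origin. With $K$ copies per layer, each layer amplifies the noise by a factor $1+N^2/K$. The noise is spread evenly over $N$ output directions, and only the direction $O|\phi\rangle$ matters. We can therefore afford $(1+N^2/K)^r\approx N$. Classical features must estimate the bra and the ket separately, which replaces $r$ by $2r$.

## III. No feature map does better

We now turn to lower bounds. We first attach a kernel to an arbitrary feature map and bound how well it resolves its input. We then deduce that both mappings above are optimal.

### A. The whitened kernel

Set $U_0=I$, and let $\mu$ be the Haar measure on $(U_1,\dots,U_r)$. We identify this tuple with the vector $x\in\mathbb R^d$, $d=2rN^2$, of the real and imaginary parts of its entries, multiplied by $\sqrt{2N}$. Thus $|x|^2=d$. For a feature map with mean $\sigma=\mathbb E_\mu\rho(x)$, define
$$
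w(x,y)=\mathrm{Tr}[\tilde\rho(x)\tilde\rho(y)],\qquad \tilde\rho(x)=\sigma^{-1/4}\rho(x)\sigma^{-1/4},
$$
with inverses taken on the support. This kernel is a probability density with respect to $\mu\otimes\mu$. It describes an input $x$ together with the guess $y$ made by the pretty good measurement [14]. We write $\mathbb E_w$ for expectations under it.

**Lemma 1.** *Let the feature states have dimension $R$, and let $1\le k\le d$ be an integer. Suppose that $\ln R\le k\ln(ed/k)$, or that the states are diagonal and $\ln R\le\sqrt{kd}$. Then*
$$
\mathbb E_w\langle x,y\rangle^{2k}\le\big(800\sqrt{kd}\big)^{2k}.
$$

Up to the constant, independent inputs obey the same bound. The lemma is proved in Appendix B. It is similar in spirit to uncertainty principles on the hypercube [15].

### B. Tight separations

The lower bounds already hold for classification with a constant margin.

**Theorem 2.** *There are absolute constants $c,\gamma,n_0>0$ such that the following holds for all $n\ge n_0$ and $r\ge1$. Suppose that an $m$-qubit explicit model with $\|O'_\theta\|\le1$ satisfies*
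$$
\mathrm{sign}(f_\theta(U))\,\mathrm{Tr}[\rho(U)O'_\theta]\ge\tfrac34\quad\text{whenever }|f_\theta(U)|\ge\gamma. \tag{2}
$$
*Then*

*(i) $m\ge c\,(n+r)N^{2-1/r}$;*

*(ii) $m\ge c\,rN^2\log_2(2r/n)$ if $r\ge n$;*

*(iii) $m\ge c\,rN^{2-1/(2r)}$ if the model is classical.*

In the proof (Appendix C), the label is hidden as a weak spike along $|\phi\rangle$ in a random observable. Recovering it requires the guess $y$ to produce an output state that overlaps with $|\phi\rangle$ more than a random state would. Lemma 1 rules this out.

Put $\varepsilon_0=\gamma/2$. Given a model with error at most $\varepsilon_0$ and observables of norm at most $\Lambda$, where $\Lambda\ge1$, the sign of the mean outcome on $O(\Lambda^2)$ copies satisfies Eq. (2). The bounds therefore apply to $m\Lambda^2$, so polynomially many shots cannot change the exponents. Taking $\Lambda=1$ gives our main result.

**Corollary 1.** *Fix $0<\varepsilon\le\varepsilon_0$. For all $n\ge n_0$ and $r\ge1$,*
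$$m_{\rm q}(n,r)=\Theta(M(n,r)),$$
*and for $r\le n$ also $m_{\rm c}(n,r)=\Theta(rN^{2-1/(2r)})$. The constants depend only on $\varepsilon$.*

Two further consequences are derived in Appendix C.4.

**Corollary 2.** *There are re-uploading models with a constant number of qubits and $D$ encoding Pauli rotations for which every equivalent explicit model with observables of norm $O(1)$ needs $\Omega(D\log D)$ qubits.*

**Corollary 3.** *Let $n\ge n_0$. A circuit that prepares the feature state of a linearization with error $\varepsilon_0$ from black boxes for the $U_\ell$ must make $\Omega(rN^{2-1/r})$ calls. This holds even for adaptive, controlled and inverse calls.*

Corollary 2 removes the logarithmic gap left in Ref. [3]. Corollary 3 shows that, for $r\le n$, Theorem 1 is optimal in qubits and in calls at once.

## IV. Conclusion

We determined, up to constant factors, how many qubits a linear quantum model needs in order to replace $r$ re-uploads. The exponent $2-1/r$ increases with every layer and stays below $2$ at every fixed depth. Programming the expectation values of a circuit with few layers thus takes an exponentially small fraction of a qubit per parameter of its encoding unitaries. Quantum features save a factor $\Theta\big(\tfrac rn2^{n/(2r)}\big)$ over classical ones. This saving is exponential at fixed $r$ and shrinks to a constant as $r$ approaches $n$.

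## V. Discussion

Our bounds concern the worst case, and the hard encodings have exponential gate complexity. This is unavoidable, since the mapping of Ref. [3] linearizes any polynomial-size circuit with polynomially many qubits. It would be interesting to find the cost when both the gates and the layers are limited.

We have not optimized constants, and the resulting $\varepsilon_0$ is small. Theorem 1 provides either exact equality with bounded variance or approximate equality with bounded norm. We leave open whether exact equality and bounded norm can be had together at the same cost.

## Appendix A: Mappings to explicit models

### 1. Proof of Proposition 1

Put $\nu=N^{1/(2r)}-1\ge N^{1/(2r)}/4$. In Eq. (1), replace $U_0|0\rangle$ by $U_0|0\rangle+g/\sqrt N$, and each other $U_\ell$ by $\tilde U_\ell=U_\ell+\sqrt{\nu/N}\,G_\ell$. All entries of $g$ and the $G_\ell$ are independent complex Gaussians of unit variance. We have
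$$\mathbb E[\tilde U_\ell X\tilde U_\ell^\dagger]=U_\ell XU_\ell^\dagger+\nu\,\mathrm{Tr}[X]\,I/N .$$
The resulting vector $\tilde\phi$ therefore has mean $\phi$ and covariance $vI/N$, where $1+v=2(1+\nu)^r=2\sqrt N$. Two independent runs give
$$
\mathbb E\big|\langle\tilde\phi'|O|\tilde\phi\rangle-f_\theta(U)\big|^2\le (2v+v^2)/N\le8 .
$$
Average the real parts over $t=\lceil72/\varepsilon^2\rceil$ pairs of runs and clip to $[-1,1]$. The bias is at most $\varepsilon/3$.

After rescaling, all the noisy data form one complex Gaussian vector of identity covariance. Its mean has squared length
$$E=2t(N+rN^2/\nu)=O(rN^{2-1/(2r)}/\varepsilon^2).$$
Its log-likelihood ratio against the centered Gaussian has mean $E$ and variance $2E$, so it exceeds $2E$ with probability at most $2/E$. Rejection sampling with threshold $e^{2E}$, from a shared random list of $\lceil e^{3E}\rceil$ centered samples, thus reproduces its law within total variation $\varepsilon/6$. This adds at most $\varepsilon/3$ to the bias. The accepted index has $O(E)$ bits.

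We remove the shared randomness as in Ref. [16]. Round $U$ and $\theta$ to operator-norm nets that change $f$ by at most $\varepsilon/6$. These nets have size $\exp O(rN^2\log(2r/\varepsilon))$. By Hoeffding's inequality and a union bound, some fixed collection of $\mathrm{poly}(r,N,1/\varepsilon)$ lists reproduces the mean output within $\varepsilon/6$ at all net points. The feature string names a random list from this collection and an index in it. ∎

### 2. Proof of Theorem 1

Let $u_0=U_0|0\rangle$, and for $\ell\ge1$ let $u_\ell$ be the normalized Choi vector of $U_\ell$. Their dimensions are $N_0=N$ and $N_\ell=N^2$. The vector $\phi$ is linear in each $u_\ell$. Hence $\phi=\Gamma u$, where $u=\bigotimes_\ell u_\ell$ and $\Gamma$ depends only on the $V_\ell$. With $B=\Gamma^\dagger O\Gamma$, we have $f_\theta(U)=\langle u|B|u\rangle$.

Take the feature state $\Psi=\bigotimes_\ell u_\ell^{\otimes K_\ell}$, with
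$$K_0=N,\qquad K_\ell=K=\lceil N^2/(N^{1/r}-1)\rceil\quad(\ell\ge1).$$
Let $F$ be the average of $B$ over all choices of one copy of each $u_\ell$. Then $\langle\Psi|F|\Psi\rangle=f_\theta(U)$.

To compute the variance, decompose
$$Bu=\sum_{T\subseteq\{0,\dots,r\}}b_T\otimes u_{T^c},\qquad b_T\in\bigotimes_{\ell\in T}u_\ell^\perp .$$
In $F\Psi$, the vector $b_T$ appears in $\prod_{\ell\in T}K_\ell$ positions, with equal weights summing to one. Terms with different $T$ or different positions are orthogonal. Therefore
$$
\mathrm{Var}(F)=\sum_{T\ne\emptyset}\frac{\|b_T\|^2}{\prod_{\ell\in T}K_\ell}.
$$
Dropping the projections onto the spaces $u_\ell^\perp$ gives
$$
\|b_T\|^2\le\langle\phi|O\,\Gamma\big(I_T\otimes|u_{T^c}\rangle\langle u_{T^c}|\big)\Gamma^\dagger O|\phi\rangle .
$$
The Choi vectors of the Pauli operators form an orthonormal basis. Inserting $I/N_\ell$ in slot $\ell$ is thus the same as replacing $U_\ell$ by a uniformly random Pauli operator, and this is also true for $\ell=0$. For $T\ne\emptyset$, the output of the circuit then becomes $I/N$. Hence $\|b_T\|^2\le N^{-1}\prod_{\ell\in T}N_\ell$, and
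$$
\mathrm{Var}(F)\le\frac1N\Big(1+\frac N{K_0}\Big)\Big(1+\frac{N^2}K\Big)^r\le2 .
$$
Averaging over $\lceil2/\varepsilon^2\rceil$ copies of $\Psi$ reduces the variance to $\varepsilon^2$. Clipping moves no outcome away from $f_\theta(U)\in[-1,1]$, so it causes a bias of at most $\varepsilon$.

Both $\Psi$ and $F$ restrict to the symmetric subspace of each layer. Layer $0$ then takes at most $2N$ qubits, and each other layer at most $\lceil\log_2\binom{N^2+K}K\rceil$.

- If $r\le n$, then $K\le3N^{2-1/r}$, and the logarithm is at most $K\log_2(eN^{1/r})=O(\frac nrN^{2-1/r})$.
- If $r>n$, then $K\le2rN^2/n$, and the logarithm is at most $N^2\log_2(e(1+2r/n))$.

Summing over the layers proves the theorem. ∎

## Appendix B: Moments of the whitened kernel

Write $S=\langle x,y\rangle$ and $s_j=\mathbb E_wS^j$. Norms $\|\cdot\|_p$ of functions refer to $\mu\otimes\mu$, and entropies are in nats.

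### 1. Preliminaries

For every bounded complex function $h$,
$$
\mathbb E_w\big[\overline{h(x)}h(y)\big]=\big\|\mathbb E_\mu[h\tilde\rho]\big\|_{\rm HS}^2\ge0. \tag{B1}
$$
In particular, all $s_j\ge0$. Next, $\rho\le I$ gives $\mathbb E_\mu w(x,x)\le\mathbb E_\mu\mathrm{Tr}[\sigma^{-1}\rho(x)]\le R$. Since $w(x,y)^2\le w(x,x)w(y,y)$, we get
$$
\|w\|_2\le R. \tag{B2}
$$

We also realize $\mu$ through Gaussians. View a standard Gaussian $G\in\mathbb R^d$ as $r$ complex matrices, with polar decompositions $G_\ell=U_\ell|G_\ell|$. The $U_\ell$ are Haar distributed and independent of the $|G_\ell|$. By unitary invariance, $\mathbb E|G_\ell|=\kappa\sqrt{2N}\,I$ for some $\kappa>0$. A random singular value of $G_\ell/\sqrt{2N}$ has second moment $1$ and fourth moment $2$, so Hölder's inequality bounds its mean $\kappa$ from below:
$$
\mathbb E[G\mid x]=\kappa x,\qquad\kappa^2\ge\tfrac12 . \tag{B3}
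$$
By Jensen's inequality, $\|S\|_p\le\kappa^{-1}\|\langle G,y\rangle\|_p\le\sqrt{2pd}$ for $p\ge1$.

### 2. A bound on the mean

**Lemma B.1.** *Let $q(x,y)=\mathrm{Tr}[A(x)B(y)]$ be a probability density with respect to $\mu\otimes\mu$, where $A$ and $B$ are bounded positive semidefinite matrix functions of size $R'$. Put $h=\ln R'+\mathbb E_{\mu\otimes\mu}[q\ln q]$. Then, for every $\Delta>0$,*
$$
\mathbb E_qS\le2d\,e^{-\Delta/2}+4\pi h\,e^{\Delta/2}/\Delta .
$$

*Proof.* **Normal form.** Let $\bar A,\bar B$ be the $\mu$-means of $A,B$. Take a singular value decomposition $\bar A^{1/2}\bar B^{1/2}=J\omega^{1/2}J'^\dagger$, with isometries $J,J'$ and $\omega=\mathrm{diag}(p_a)>0$. Then $\mathrm{Tr}\,\omega=1$. Define $M(x)=J^\dagger\bar A^{-1/2}A(x)\bar A^{-1/2}J$, and define $M'(y)$ likewise from $B$ and $J'$. Both have mean $I$, and
$$q(x,y)=\mathrm{Tr}[M(x)\,\omega^{1/2}M'(y)\,\omega^{1/2}].$$
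With $M_i=\mathbb E_\mu[x_iM(x)]$ and $M'_i$ defined likewise,
$$
\mathbb E_qS=\sum_{i,a,b}\sqrt{p_ap_b}\,(M_i)_{ab}(M'_i)_{ba}.
$$
By Cauchy–Schwarz and symmetry, it suffices to prove the bound for $\sum_{a,b}\sqrt{p_ap_b}\,c_{ab}$, where $c_{ab}=c_{ba}=\sum_i|(M_i)_{ab}|^2$. Kadison's inequality $M_i^2\le\mathbb E_\mu[x_i^2M(x)]$ gives
$$
\sum_bc_{ab}\le d\quad\text{for every }a. \tag{B4}
$$

**An entropy constraint.** Consider the Kubo–Mori norm
$$
\|X\|_\omega^2=\int_0^\infty\mathrm{Tr}\big[X(\omega+s)^{-1}X(\omega+s)^{-1}\big]ds=\sum_{a,b}|X_{ab}|^2\,\frac{\ln p_a-\ln p_b}{p_a-p_b},
$$
where the fraction is $1/p_a$ if $p_a=p_b$. The integral shows that this norm decreases when $\omega$ increases. We claim that $X_i=\omega^{1/2}M_i\omega^{1/2}$ satisfies
$$
\sum_i\|X_i\|_\omega^2\le4\pi h. \tag{B5}
$$

The argument refines Nayak's bound [4]. Form the classical-quantum state with blocks $\omega^{1/2}M(x)\omega^{1/2}\,d\mu(x)$, and call its quantum register $Q$. Its classical marginal is the first marginal of $q$.

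Suppose first that a sign $b$ is generated from $x$. The state of $(b,Q)$ has blocks $(\omega\pm X)/2$, with $-\omega\le X\le\omega$. Let $\varphi(t)=\mathrm{Tr}[(\omega+tX)\ln(\omega+tX)]$. For $|t|<1$,
$$\varphi''(t)=\|X\|^2_{\omega+tX}\ge\|X\|^2_{2\omega}=\tfrac12\|X\|_\omega^2 .$$
Consequently,
$$
\ln2-\mathsf H(b|Q)=\tfrac12\big(\varphi(1)+\varphi(-1)\big)-\varphi(0)\ge\tfrac14\|X\|_\omega^2. \tag{B6}
$$

Suppose next that a string $\mathbf b$ of $L$ signs is generated from $x$, by a random map that sends $\mu$ to the uniform distribution. Strong subadditivity, Holevo's bound and data processing give
$$
\sum_{j=1}^L\big(\ln2-\mathsf H(b_j|Q)\big)\le\big(L\ln2-\mathsf H(\mathbf b)\big)+\mathsf I(\mathbf b:Q)\le h. \tag{B7}
$$

We choose the map as follows. Sample $G$ given $x$, as in Eq. (B3). Write each coordinate as $G_i=t^{-1/2}\sum_{j=1}^tG_{ij}$, sampling the $G_{ij}$ from the law of independent standard Gaussians conditioned on this sum. Output the $td$ signs $b_{ij}=\mathrm{sign}\,G_{ij}$, which are uniform when $x\sim\mu$. As $t\to\infty$,
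$$
\sqrt t\;\mathbb E[b_{ij}\mid G]=\sqrt t\;\mathrm{erf}\Big(\frac{G_i}{\sqrt{2(t-1)}}\Big)\longrightarrow\sqrt{2/\pi}\;G_i ,
$$
with domination by $2|G_i|$. So the operator $X$ belonging to $b_{ij}$, multiplied by $\sqrt t$, tends to $\sqrt{2/\pi}\,\kappa X_i$. Equations (B6) and (B7) yield $\frac{\kappa^2}{2\pi}\sum_i\|X_i\|_\omega^2\le h$, which proves Eq. (B5).

**Combining the constraints.** With $\Delta_{ab}=|\ln(p_a/p_b)|$, Eq. (B5) reads
$$
\sum_{a,b}\sqrt{p_ap_b}\,c_{ab}\,\frac{\Delta_{ab}}{2\sinh(\Delta_{ab}/2)}\le4\pi h .
$$
The fraction decreases with $\Delta_{ab}$. Pairs with $\Delta_{ab}\le\Delta$ therefore contribute at most $4\pi he^{\Delta/2}/\Delta$ to $\sum\sqrt{p_ap_b}\,c_{ab}$. The other pairs satisfy $\sqrt{p_ap_b}\le e^{-\Delta/2}(p_a+p_b)$. By Eq. (B4), they contribute at most $2de^{-\Delta/2}$. ∎

### 3. Proof of Lemma 1 for quantum features

We turn a large moment into a large mean by reweighting $w$ with the square of a polynomial. As in proofs of area laws [17], a polynomial of low degree increases the rank only moderately.

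We may assume $s_{2k}\ge(kd)^k$. Put $a=\sqrt{s_{2k}/s_{2k-2}}$, so that $s_{2k}^{1/(2k)}\le a\le d$. Define
$$
P=S^{k-1}(S+a),\qquad Z=\mathbb E_wP^2=2s_{2k}+2as_{2k-1},\qquad q=wP^2/Z .
$$
Since the odd moments are nonnegative,
$$
\mathbb E_qS=\frac{s_{2k+1}+2as_{2k}+a^2s_{2k-1}}Z\ge\frac a2 .
$$

Let $\Delta=\ln(ed/k)\ge1$. Expanding in monomials of $x$ writes $P$ as an inner product of real vectors $v(x),v'(y)$ of length $\binom{d+k}k\le e^{2k\Delta}$. Then $P^2=\mathrm{Tr}[vv^Tv'v'^T]$. Taking tensor products with $\tilde\rho$ puts $q$ in the form of Lemma B.1, with $\ln R'\le3k\Delta$.

To bound the entropy term, use $|P|\le2d|S|^{k-1}$ and $Z\ge(kd)^k$. Hölder's inequality and Eq. (B2) give
$$
\|q\|_{3/2}\le\frac{\|w\|_2\|P\|_{12}^2}Z\le\frac{R\cdot4d^2(24kd)^{k-1}}{(kd)^k}\le R\,24^k\,\frac dk .
$$
By Jensen's inequality, $\mathbb E[q\ln q]\le3\ln\|q\|_{3/2}\le16k\Delta$. Thus $h\le19k\Delta$, and Lemma B.1 gives
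$$
a/2\le\big(2/\sqrt e+76\pi\sqrt e\big)\sqrt{kd}\le400\sqrt{kd}.\qquad∎
$$

### 4. Proof of Lemma 1 for classical features

Here $w(x,y)=\sum_a\rho_a(x)\rho_a(y)/\sigma_a$, where $0\le\rho_a\le1$ and $\sigma_a=\mathbb E_\mu\rho_a$. Regard $x,y$ as functions of independent standard Gaussians $G,G'$. For $0<\lambda\le\frac12$, consider the Mehler kernel
$$
\mathcal M_\lambda=(1-\lambda^2)^{-d/2}\exp\frac{2\lambda\langle G,G'\rangle-\lambda^2(|G|^2+|G'|^2)}{2(1-\lambda^2)} .
$$
Gaussian hypercontractivity [18] states that $\mathbb E[F(G)F(G')\mathcal M_\lambda]\le(\mathbb EF^{1+\lambda})^{2/(1+\lambda)}$ for $F\ge0$. Hence
$$
\mathbb E[w\mathcal M_\lambda]\le\sum_a\sigma_a^{(1-\lambda)/(1+\lambda)}\le R^{2\lambda}.
$$
Apply Jensen's inequality conditionally on $(x,y)$, using Eq. (B3) and $\mathbb E[|G|^2\mid x]=d$. This gives
$$\mathbb E_we^{\lambda'S}\le R^{2\lambda}e^{2\lambda^2d},\qquad \lambda'=\frac{\lambda\kappa^2}{1-\lambda^2}\ge\frac\lambda2 .$$
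For $\lambda=\frac12\sqrt{k/d}$, the right-hand side of the first inequality is at most $e^{3k/2}$. All moments are nonnegative, so $s_{2k}\le(2k)!\,(2/\lambda)^{2k}e^{3k/2}\le(17\sqrt{kd})^{2k}$. ∎

## Appendix C: Lower bounds for explicit models

For two inputs $x=(U_\ell)$ and $y=(U'_\ell)$, define
$$
W_\ell=U_\ell^\dagger U'_\ell,\qquad\tau_\ell=\mathrm{Tr}[W_\ell]/N,\qquad\Pi=\prod_{\ell=1}^r|\tau_\ell|^2 .
$$
We first show that $\Pi$ controls the overlap of the two output states. We then show that a successful model must make $\Pi$ large with non-negligible probability, and finally that a small model cannot.

### 1. Overlap of the output states

**Lemma C.1.** *Let $\phi,\phi'$ be the outputs for $x,y$, with the same independent Haar unitaries $V_1,\dots,V_r$. For $0\le a\le1/256$,*
$$
\mathbb E_V\exp\big(aN|\langle\phi|\phi'\rangle|^2\big)\le2\exp(2aN\Pi).
$$

*Proof.* Let $L$ be traceless and Hermitian with $\|L\|\le N/2$. Write a Haar unit vector as $\psi=g/|g|$, where $g$ is a complex Gaussian vector of identity covariance. Jensen's inequality gives
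$$
\mathbb Ee^{\langle\psi|L|\psi\rangle}\le\mathbb Ee^{\langle g|L|g\rangle/N}=\det(I-L/N)^{-1}\le e^{\mathrm{Tr}[L^2]/N^2}. \tag{C1}
$$

Let $z_\ell$ be the overlap after layer $\ell$, with $z_0=1$, and let $v,v'$ be the two states before $V_\ell$. Then
$$
z_\ell=\tau_\ell z_{\ell-1}+\xi_\ell,\qquad\xi_\ell=\langle V_\ell v|A|V_\ell v'\rangle,\qquad A=W_\ell-\tau_\ell I .
$$
The matrix $A$ is traceless, with $\|A\|\le2$ and $\|A\|_{\rm HS}^2=N(1-|\tau_\ell|^2)$. For $s\in\mathbb C$, polarization gives
$$
\mathrm{Re}(\bar s\xi_\ell)=\sum_{j=0}^3\frac{|v+\mathrm i^jv'|^2}8\,\langle\psi_j|L_j|\psi_j\rangle,\qquad L_j=\bar s\,\mathrm i^{-j}A+\text{h.c.}
$$
Here $\psi_j$ is the normalization of $V_\ell(v+\mathrm i^jv')$, a Haar unit vector, and terms of zero weight are omitted. The weights sum to one. By convexity and Eq. (C1), for $|s|\le N/8$,
$$
\mathbb E\big[e^{\mathrm{Re}(\bar s\xi_\ell)}\mid V_1,\dots,V_{\ell-1}\big]\le\exp\big(4|s|^2(1-|\tau_\ell|^2)/N\big).
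$$

Apply this for $\ell=r,\dots,1$ to
$$\zeta=z_r-\prod_\ell\tau_\ell=\sum_\ell\xi_\ell\prod_{j>\ell}\tau_j .$$
The exponents telescope, because $\sum_\ell(1-|\tau_\ell|^2)\prod_{j>\ell}|\tau_j|^2=1-\Pi$. So $\mathbb Ee^{\mathrm{Re}(\bar s\zeta)}\le e^{4|s|^2/N}$ for $|s|\le N/8$. Since $|\zeta|\le2$, the bound $e^{16|s|^2/N}$ holds for all $s$.

Averaging over $s=\sqrt{8aN}\,g$, with $g$ a scalar complex Gaussian of unit variance, gives $\mathbb Ee^{2aN|\zeta|^2}\le(1-128a)^{-1}\le2$. The claim follows from $|z_r|^2\le2\Pi+2|\zeta|^2$. ∎

### 2. A hard classification task

Set $c_1=e^{-3}800^{-2}$, $\beta=\sqrt{c_1}/5$ and $\gamma=\beta/16$. By rounding $U$ and $\theta$ to fine finite nets, we may assume that the model in Theorem 2 is measurable and satisfies Eq. (2) with margin $2\gamma$.

**Lemma C.2.** *For $n\ge n_0$, the kernel of such a model satisfies $\Pr_w[\Pi>1/N]>e^{-c_1N}$.*

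*Proof.* We combine the weighted Cauchy–Schwarz step of quantum privacy amplification [19] with the second-moment computation for spiked random matrices [20].

Draw independently $x\sim\mu$, Haar unitaries $V_\ell$, a uniform sign $b$, and a Hermitian matrix $H$ with density proportional to $e^{-N\mathrm{Tr}[H^2]/2}$. Put
$$
Y=H+b\beta|\phi\rangle\langle\phi|,\qquad O=Y/\max(4,\|Y\|).
$$
The norm of the GUE matrix $H$ tends to $2$ in probability, and $\langle\phi|H|\phi\rangle$ is a centered Gaussian of variance $1/N$. For $n\ge n_0$, we thus have $\|H\|\le3$ and $|\langle\phi|H|\phi\rangle|\le\beta/2$ with probability at least $0.99$. On this event, $bf_\theta(U)\ge\beta/8=2\gamma$. Therefore
$$
\alpha:=\mathbb E\big[b\,\mathrm{Tr}[\rho(x)O'_{V,Y}]\big]\ge\tfrac12 .
$$

Given $x,V,b$, the density of $Y$ relative to the law of $H$ is
$$\mathcal L_b^x(H)=\exp\big(b\beta N\langle\phi|H|\phi\rangle-\beta^2N/2\big).$$
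Let $g_x=(\mathcal L_+^x-\mathcal L_-^x)/2$ and $X=\mathbb E_\mu[g_x\tilde\rho(x)]$. Then
$$
\alpha=\mathbb E_{V,H}\mathrm{Tr}\big[X\,\sigma^{1/4}O'_{V,H}\sigma^{1/4}\big].
$$
The Schatten–Hölder inequality gives $\|\sigma^{1/4}O'\sigma^{1/4}\|_{\rm HS}\le1$. A Gaussian integral gives $\mathbb E_H[\mathcal L^x_b\mathcal L^y_{b'}]=\exp(bb'\beta^2N|\langle\phi|\phi'\rangle|^2)$. By Cauchy–Schwarz,
$$
\alpha^2\le\mathbb E_{V,H}\|X\|_{\rm HS}^2=\mathbb E_w\mathbb E_V\sinh\big(\beta^2N|\langle\phi|\phi'\rangle|^2\big).
$$

Take $a=c_1/2\ge\beta^2$. By convexity, $\sinh(\beta^2t)\le\frac{\beta^2}{2a}e^{at}$ for $t\ge0$. If the lemma failed, Lemma C.1 and $\Pi\le1$ would give
$$
\alpha^2\le\frac{2\beta^2}{c_1}\,\mathbb E_we^{c_1N\Pi}\le\frac2{25}\,(e^{c_1}+1)<\frac14 ,
$$
a contradiction. ∎

### 3. Proof of Theorem 2

**Parts (i) and (iii).** Take $n_0$ large enough that $c_1N\ge1$. Put $j=\lceil c_1N^{2-1/r}\rceil$ and $k=rj$, so that $k/d\le c_1N^{-1/r}$. Suppose that $m\le c_1(n+r)N^{2-1/r}$. Then
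$$m\ln2\le k\big(1+\tfrac nr\ln2\big)\le k\ln(ed/k).$$
If instead the model is classical and $m\le\sqrt{c_1}\,rN^{2-1/(2r)}$, then $m\ln2\le\sqrt{kd}$. In both cases Lemma 1 applies.

Expand the $2k$-th power of $S=N^2\sum_\ell(\tau_\ell+\bar\tau_\ell)$. Every monomial in the $\tau_\ell$ and $\bar\tau_\ell$ is a sum of terms $\overline{h(x)}h(y)$, so its expectation is nonnegative by Eq. (B1). Keeping only the monomial $\Pi^j$, we find
$$
s_{2k}\ge N^{4k}\frac{(2k)!}{(j!)^{2r}}\,\mathbb E_w\Pi^j\ge(d/e)^{2k}\,\mathbb E_w\Pi^j .
$$
Lemma 1 now gives $\mathbb E_w\Pi^j\le(800^2e^2k/d)^k\le e^{-k}N^{-j}$. By Markov's inequality, $\Pr_w[\Pi>1/N]\le e^{-k}\le e^{-c_1N}$. This contradicts Lemma C.2.

**Part (ii).** For $n\le r\le2^{12}n$, the claim follows from (i). Let $r>2^{12}n$ and $\eta=2n/r$. If $\Pi>1/N$, then $\sum_\ell(1-|\tau_\ell|^2)\le n$. So at least $r/2$ layers have $1-|\tau_\ell|^2\le\eta$. In each such layer, at least $N/2$ diagonal entries of $W_\ell$ have squared modulus at least $1-2\eta$.

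Under $\mu\otimes\mu$, the $W_\ell$ are independent and Haar distributed. Given fewer than $N/2$ columns of $W_\ell$, a further column is uniform on a complex sphere in dimension at least $N/2+1$. Its diagonal entry is therefore that large with probability at most $(2\eta)^{N/2}$. Union bounds over the sets of columns and of layers give
$$
\Pr_{\mu\otimes\mu}[\Pi>1/N]\le2^r\Big(2^N(2\eta)^{N^2/4}\Big)^{r/2}\le(64n/r)^{rN^2/8}.
$$
By Cauchy–Schwarz and Eq. (B2),
$$\Pr_w[\Pi>1/N]\le2^m(64n/r)^{rN^2/16}.$$
If $m\le\frac1{32}rN^2\log_2\frac r{64n}$, this is at most $e^{-N}$, contradicting Lemma C.2. Finally, $\log_2\frac r{64n}\ge\frac6{13}\log_2\frac{2r}n$ in this range. ∎

### 4. Gates and calls

*Proof of Corollary 2.* Fix $n=n_0$. Up to a phase, every $n_0$-qubit unitary is a product of one fixed sequence of $O(1)$ Pauli rotations, with suitable angles. Taking these angles as the data realizes Eq. (1) with $D=\Theta(r)$ encoding gates. An equivalent explicit model gives a feature map on $U$, by choosing one list of angles for each $U$. A constant number of copies of it satisfies Eq. (2). Theorem 2(ii) then gives $\Omega(r\log r)$ qubits. ∎

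*Proof of Corollary 3.* Repeat the circuit a constant number of times to obtain Eq. (2), and let $K$ be the total number of calls. Fix $U_0=I$, as in the proof of Theorem 2, and purify the circuit. Its output is a vector-valued polynomial of degree at most $K$ in $x$. All feature states thus lie in one subspace of dimension at most $\binom{d+K}K$, to which we compress the observables. If $K=\delta rN^{2-1/r}$ with $\delta\le1$, then
$$
\log_2\binom{d+K}K\le K\log_2\frac{3eN^{1/r}}\delta\le\delta\log_2\!\Big(\frac{3e}\delta\Big)\,(n+r)N^{2-1/r}.
$$
Theorem 2(i) forces $\delta=\Omega(1)$. ∎
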